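\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}[Proposition]{Lemma}
\newtheorem{Theorem}[Proposition]{Theorem}
\newtheorem{Corollary}[Proposition]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathbf{F}_\pm}
\newcommand{\Q}{\mathbf{Q}_\pm}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Boundary Regularity of\\ Center-Outward Distribution and Quantile Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
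We determine the behavior of center-outward distribution and quantile functions at the boundary of an arbitrary convex support in $\R^d$, for positive H\"older densities. The distribution function is log-Lipschitz, and the quantile function has modulus of continuity $t|\log t|^{2-2/d}$. Every polytope attains both moduli. At a vertex we obtain the exact asymptotics, with a constant given by the minimal mean width of a section of the normal cone. The two maps are Lipschitz if and only if the normal to the support satisfies a Dini condition. These results also hold for the optimal transport from any $C^{1,\alpha}$ convex domain onto any convex body, which was known to be H\"older continuous of every order less than one. We deduce the exact rate at which quantile contours approach the boundary of the support, and we show that quantile regions are lighthouse convex with an opening angle that does not depend on their order.
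\end{abstract}

\noindent\textit{Keywords:} Optimal transportation; Monge-Amp\`ere equation; boundary regularity; convex supports; quantile contours.

\section{Introduction: center-outward distribution and quantile functions at the boundary}

On the real line, the regularity of distribution and quantile functions can be read off the density. If the density is continuous and positive on a compact interval and vanishes elsewhere, both functions are Lipschitz up to the endpoints, and the central interval with probability $r$ comes within a distance of order $1-r$ of these endpoints. Such bounds are needed whenever an error on ranks is converted into an error on quantiles, or conversely. This paper is about their counterparts in dimension $d\geq2$.

The multivariate concepts we consider are those of \cite{CGHH} and \cite{HBCM}. Let ${\rm U}_d$ be the spherical uniform distribution on the open unit ball $\mathbb B_d$. Its density is $1/(a_d|u|^{d-1})$, where $a_d$ is the area of the unit sphere $\mathbb S_{d-1}$. Given a distribution $\rm P$ with density $p$, McCann's theorem \cite{Mc} provides an a.e.\ unique gradient $\Q=\nabla\psi$ of a convex function that pushes ${\rm U}_d$ forward to $\rm P$. This is the \emph{center-outward quantile function}. The \emph{center-outward distribution function} is $\F=\nabla\varphi$, with $\varphi$ the Legendre transform of $\psi$. The \emph{quantile region} and \emph{quantile contour} of order $r$ are
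$$\mathbb C(r):=\Q(r\bar{\mathbb B}_d)\qquad\text{and}\qquad\mathcal C(r):=\Q(r\mathbb S_{d-1}).$$

The interior regularity of these maps is by now well understood. Figalli \cite{Fi18} treated distributions supported on $\R^d$, and del Barrio, Gonz\'alez-Sanz, and Hallin \cite{BGH} considered general convex supports $\X$. Wang and Li \cite{WL} have recently settled the behavior at the origin. Much less is known at the boundary of $\X$. It is shown in \cite{BGH} that quantile regions converge to a bounded support as $r\to1$, without a rate, and that a ray escapes to infinity from each point of a quantile contour. The latter is the limiting case, for a vanishing opening angle, of the lighthouse convexity of \cite{CCF}. The supports met in practice are cubes for copulas, simplices for compositional data, and orthants for positive data. All of them have corners, whereas the ball has none.

The theory of the Monge-Amp\`ere equation gives the following information on optimal transports between bounded convex domains carrying positive H\"older densities. They are H\"older continuous up to the boundary \cite{Ca92b}. They are of class $C^1$ up to the boundary when \emph{both} domains are smooth enough \cite{Ca96,Ur,CLW,CT}. For general convex domains they are H\"older continuous of every order less than one, by Savin and Yu \cite{SY} (in the plane, for constant densities) and Collins and Tong \cite{CT}. Finally, Collins, Firester, and Tong \cite{CFT} have found criteria, in terms of tangent cones, for the validity or failure of a pointwise Lipschitz bound. In particular, that bound fails when a smooth point is sent to a corner. These results do not say by how much it fails.

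We answer this question for every convex support. For bounded $\X$, we prove that
\begin{equation}\label{moduli}
\begin{aligned}
|\F(x)-\F(y)|&\leq C|x-y|\log\Big(e+\frac1{|x-y|}\Big),&& x,y\in\R^d,\\
|\Q(u)-\Q(v)|&\leq C|u-v|\log^{2-2/d}\Big(e+\frac1{|u-v|}\Big),\quad&& \tfrac12\leq|u|,|v|\leq1.
\end{aligned}
\end{equation}
Every polytope attains both bounds, the first along its faces of codimension two and the second at its vertices. Our main result, Theorem~\ref{main}, is local and covers unbounded supports as well. It bounds $D^2\psi$ from above and from below by a Dini integral of the normal to $\partial\X$, which yields a necessary and sufficient condition for Lipschitz regularity. It also gives the order of every eigenvalue of $D^2\psi$ at every face of a polytope, and the exact leading term at a vertex of any convex set. The ball may be replaced with any bounded $C^{1,\alpha}$ convex domain.

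The proof has three parts. First, a blow-up argument modeled on \cite{CT} shows that, in suitable affine coordinates, the transport is close to the identity map of a half-space. In such coordinates a corner looks almost flat. Next, we linearize the transport equation, in the spirit of Goldman and Otto \cite{GO} and Miura and Otto \cite{MO}, and compute how the coordinates change from one scale to the next. Because $\X$ is convex, this change has a sign, up to summable errors. Finally, we analyze the resulting matrix recursion. For a circular cone it mimics the equation $\dot\Pi=\Pi^{-1/(d-1)}$, where $\Pi^2$ is the normal second derivative of $\psi$ and time is the logarithm of the inverse scale. This explains the exponent $2-2/d$. The main difficulty is to show that no convex set does worse, although its curvature may act in different directions at different scales.

Section~2 contains these three steps and the main result. Section~3 derives \eqref{moduli}, the lighthouse convexity of quantile regions, and the rate at which they fill the support.

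\section{Boundary regularity of center-outward distribution and quantile functions}

\subsection{Center-outward quantile functions on convex supports}

Throughout, $d\geq2$, $n:=d-1$, and $\ell_d$ is the Lebesgue measure. We write $u=(u',u_d)\in\R^n\times\R$ and $H:=\{u_d>0\}$, and we identify $\partial H$ with $\R^n$. The open balls with radius $r$ centered at the origin of $\R^d$ and $\R^n$ are $B_r$ and $B_r'$. The letters $c$ and $C$ denote positive constants, and $a\asymp b$ means $ca\leq b\leq Ca$. Fix $\alpha\in(0,1)$. The following assumption is in force in all statements.\medskip

\noindent{\bf Assumption H.} The distribution $\rm P$ is concentrated on an open convex set $\X$. Its density $p$ extends to a positive function on $\bar\X$ which is $\alpha$-H\"older continuous on bounded sets.\medskip

We transport to $\rm P$ a probability measure $\mu$ with density $f$ on an open convex set $\Omega$, in either of two settings.
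\begin{itemize}
\item[(I)] $\mu={\rm U}_d$ and $\Omega=\mathbb B_d$; the set $\X$ may be unbounded.
\item[(II)] $\Omega$ and $\X$ are bounded, $\partial\Omega$ is of class $C^{1,\alpha}$, and $f$ is positive and $\alpha$-H\"older continuous on $\bar\Omega$.
\end{itemize}
Let $\psi$ be a lower semicontinuous convex function, infinite outside $\bar\Omega$, such that $\nabla\psi\sharp\mu={\rm P}$. Its Legendre transform $\varphi$ is Lipschitz on $\R^d$. We shall use three known facts.

\begin{Proposition}\label{known}
\begin{itemize}
\item[(i)] The function $\psi$ is of class $C^1$ in $\Omega$, and $\nabla\psi$ is a homeomorphism from $\Omega$ onto $\X$.
\item[(ii)] In setting (I), $r^{-1-1/d}\big(\psi(ru)-\psi(0)-r\ip{\nabla\psi(0)}u\big)$ converges locally uniformly, as $r\to0$, to a positive multiple of $|u|^{1+1/d}$.
\item[(iii)] Let $\bar v$ be strictly convex on a ball, and let $q$ be H\"older continuous and bounded between two positive constants. The convex Alexandrov solutions of $\det D^2v=q(u,\nabla v)$ that are uniformly close enough to $\bar v$ are bounded in $C^{2,\alpha'}$, for some $\alpha'>0$, on the concentric ball with half the radius. The constants depend only on $\bar v$ and the bounds on $q$.
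\end{itemize}
\end{Proposition}

Part (iii), and part (i) in setting (II), are due to Caffarelli \cite{Ca90,Ca91,Ca92a}; see also \cite[Chapter~4]{Fi}. In setting (I), parts (i) and (ii) are proved in \cite[Theorems 1.4 and 8.1, and (1.8)]{WL}. The continuity of $p$ up to the boundary matters there: for $d\geq4$ and densities that are merely bounded above and below, \cite{WL} gives examples in which a whole radius is mapped to one point of $\partial\X$.

By Proposition~\ref{known}, $\psi$ is of class $C^2$ in $\Omega$ with a positive definite Hessian, except at the origin in setting (I). In that setting, (ii) and (iii) show that, for every $r<1$,
\begin{equation}\label{median}
c|u|^{1/d-1}\Id\leq D^2\psi(u)\leq C|u|^{1/d-1}\Id,\qquad0<|u|\leq r.
\end{equation}

Consider the closed monotone set
$$\Gamma:=\{(u,x)\in\bar\Omega\times\bar\X:\ \psi(u)+\varphi(x)=\ip ux\}.$$
By Proposition~\ref{known}(i) and the convexity of subdifferentials, an element of $\Gamma$ is either an \emph{interior pair}, in $\Omega\times\X$, or a \emph{boundary pair}, in $\partial\Omega\times\partial\X$. For $z=(u_0,x_0)\in\Gamma$, put
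$$\psi_z(u):=\psi(u_0+u)-\psi(u_0)-\ip{x_0}u,\qquad\varphi_z(x):=\varphi(x_0+x)-\varphi(x_0)-\ip{u_0}x.$$
These functions are nonnegative, and $\psi_z(u)+\varphi_z(x)=\ip ux$ when $x=\nabla\psi_z(u)$. The \emph{sections} at $z$ are the convex sets
$$S_h:=\{u\in\bar\Omega-u_0:\psi_z(u)\leq h\},\qquad S_h^*:=\{x\in\bar\X-x_0:\varphi_z(x)\leq h\}.$$

\subsection{Some boundary estimates for Monge-Amp\`ere equations}

Our first lemma is a local form of the results of \cite{Ca92b}. We give a direct proof, because ${\rm U}_d$ has an unbounded density and $\X$ may be unbounded.

\begin{Lemma}\label{sections}
For every $x_*\in\partial\X$, there is exactly one $u_*$ such that $z_*:=(u_*,x_*)\in\Gamma$. For $z=z_*$, small $h>0$, and some $\sigma>0$,
\begin{itemize}
\item[(a)] $\ell_d(S_h)\asymp\ell_d(S_h^*)$, and $|\ip ux|\leq Ch$ for all $u\in S_h$ and $x\in S_h^*$;
\item[(b)] $\psi_z(u)\asymp\varphi_z(x)$ whenever $x=\nabla\psi_z(u)$ and either $u$ or $x$ is small;
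\item[(c)] $\diam S_h+\diam S_h^*\leq Ch^\sigma$.
\end{itemize}
In particular, $\nabla\varphi$ is continuous and injective on $\bar\X$, and it is a homeomorphism onto $\bar\Omega$ if $\X$ is bounded.
\end{Lemma}

\begin{proof}
Choose $u_*$ such that $z_*$ is a limit of interior pairs. We claim that there exist $h_0>0$ and a convex neighborhood $\mathcal N$ of $u_*$ in $\bar\Omega$, containing $\nabla\varphi(x)$ for all $x\in\X$ near $x_*$, with the following properties. If $z=(u_0,x_0)\in\Gamma$ and $u_0\in\mathcal N$, then $u_0+S_{h_0}$ and $x_0+S_{h_0}^*$ lie in fixed compact sets on which $f$ and $p$ are continuous and positive. Moreover, $\ip{u_1-u_0}{x_1-x_0}\leq h_0$ for any two such pairs.

In setting (II), take $\mathcal N=\bar\Omega$ and $h_0$ large. In setting (I), the convex set $\partial\varphi(x_*)$ lies on the sphere and hence equals $\{u_*\}$. Let us check, with the cone argument of \cite{Fi18,CF}, that the section $S_0^*$ at $z_*$ is bounded. Otherwise it contains a ray, whose direction must be $u_*$ by monotonicity. By convexity of $\X$, the points $x\in\X\cap(x_*+B_2)$ for which $x-x_*$ makes an angle at most $\vartheta$ with $u_*$ then have probability at least $c\vartheta^{d-1}$. Since $\ip{\nabla\varphi(x)-u_*}{x-x_*}\geq0$, their images satisfy $|u|\geq\cos\vartheta$ and $|u-u_*|\leq C\vartheta$. These images have probability $O(\vartheta^{d+1})$, a contradiction. Hence $\varphi_{z_*}(x)\geq c|x|-C$ on $\bar\X-x_*$. Every $x\in x_0+S_1^*$ satisfies $\varphi_{z_*}(x-x_*)\leq1+\ip{u_0-u_*}{x-x_*}$, so these sets are uniformly bounded for $u_0$ near $u_*$. Next, $\psi(u)+\varphi(x_0)-\ip u{x_0}$ is continuous and positive for $|u|\leq1/2$, and $x_0$ ranges over a compact set. Thus $u_0+S_{h_0}$ avoids $B_{1/2}$ for small $h_0$. Shrinking $\mathcal N$ completes the proof of the claim.

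We prove (a) uniformly over $u_0\in\mathcal N$ and $h\leq h_0$. If $2u$ is interior to $S_h$, then
$$\varphi_z(\nabla\psi_z(u))=\ip u{\nabla\psi_z(u)}-\psi_z(u)\leq\psi_z(2u)-2\psi_z(u)\leq h.$$
So $\nabla\psi_z$ maps the interior of $S_h/2$ into $S_h^*$. This and the symmetric statement give $\ell_d(S_h)\asymp\ell_d(S_h^*)$. By John's lemma, $a+E\subseteq S_h\subseteq a+dE$ for some point $a$ and centered ellipsoid $E$. If $u\in a/2+E/4$, then $u+E/4\subseteq S_h/2$, whence $|\ip{\nabla\psi_z(u)}v|\leq4h$ for all $v\in E$. Each slab $\{x:|\ip xv|\leq4h\}$ therefore contains a fixed fraction of the volume of the convex body $S_h^*$. It follows that the oscillation of $\ip\cdot v$ on $S_h^*$ is at most $Ch$. As $0\in S_h^*$ and $S_h\subseteq2dE$, we obtain (a).

For (b), let $z$ be an interior pair and restrict attention to segments of $\Omega\cap\mathcal N$. The second derivative of $t\mapsto\psi_z(tv)$ is a measure $\mathfrak m$ without atoms, and
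\begin{equation}\label{bregman}
\psi_z(tv)=\int_0^t(t-s)\,d\mathfrak m(s),\qquad\varphi_z(\nabla\psi_z(tv))=\int_0^ts\,d\mathfrak m(s).
\end{equation}
Applying (a) to $u=-t_1v$ and $x=\nabla\psi_z(t_2v)$, with $t_1,t_2>0$, yields
$$t_1\,\mathfrak m([0,t_2])\leq Ct_1\,\mathfrak m([-t_1,0])+Ct_2\,\mathfrak m([0,t_2]).$$
Since $z$ and $v$ are arbitrary, extending an interval at either end by a fraction $1/(2C)$ of its length multiplies its mass by at most $1+2C$. Both halves of $[0,t]$ thus carry a fixed fraction of its mass, and the two integrals in \eqref{bregman} are comparable. Letting $z\to z_*$ gives (b).

By (b), $\ip u{\nabla\psi_z(u)}\geq(1+c)\psi_z(u)$ for small $u$, so that $\psi_z(su)\leq s^{1+c}\psi_z(u)$ for $0<s<1$. Therefore $S_h$ contains a ball with radius $c'h^{1/(1+c)}$, and (a) gives $\diam S_h^*\leq Ch^{c/(1+c)}$. The bound on $\diam S_h$ is symmetric. In particular $S_0=S_0^*=\{0\}$, which yields the remaining assertions.
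\end{proof}

Let $z=(u_0,x_0)$ be a boundary pair and $L$ an invertible matrix. The \emph{frame} at $z$ with matrix $L$ is given by the coordinates
\begin{equation}\label{frame}
u=u_0+L\tilde u,\qquad x=x_0+\lambda L^{-T}\tilde x,\qquad\lambda:=\big((\det L)^2f(u_0)/p(x_0)\big)^{1/d},
\end{equation}
the potentials $\psi_z/\lambda$ and $\varphi_z/\lambda$, and the densities $f/f(u_0)$ and $p/p(x_0)$. The gradient of the new potential pushes the first new density forward to the second. Within a frame we keep the notation $\Omega,\X,\psi,\varphi,f,p,\mu,{\rm P}$.

A frame is \emph{flat}, with parameters $\delta,\gamma,\eps$, if $\Omega\subseteq H$, $\X\subseteq H$, and the following hold.
\begin{itemize}
\item The set $\Omega$ contains $\{u\in B_2:u_d>\delta|u'|^{1+\alpha}\}$, and the $\alpha$-H\"older seminorms of $f$ on $\Omega\cap B_2$ and of $p$ on $\X\cap B_2$ are at most $\delta$.
\item We have $\X\cap B_2=\{x\in B_2:x_d>g(x')\}$, where $g$ is convex on $B_2'$, $g\geq g(0)=0$, and $\gamma=\sup_{B_2'}g$.
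\item With $D:=\Omega\cap B_1$, we have $\eps=\min_{b\in\partial H}\|\nabla\psi(u)-u-b\|_{L^2(D)}$.
\end{itemize}
We put $\tau:=\delta+\gamma+\eps$.

The next lemma produces flat frames. The homogeneity of blow-ups is due to Collins and Tong \cite{CT}, and \eqref{monot} below is a variant of their monotonicity formula that involves first derivatives only. That a homogeneous transport sends a half-space to a half-space is a case of the splitting theorem of \cite{CFT}. We include short proofs of both facts.

\begin{Lemma}\label{blowup}
Let $\tau_*>0$. At every boundary pair $(u_0,x_0)$ there is a flat frame with $\tau\leq\tau_*$. Its matrix can be chosen so that $L$ and $L^{-1}$ are bounded when $x_0$ ranges over a compact subset of $\partial\X$.
\end{Lemma}

\begin{proof}
By compactness, it suffices to treat the pairs near a given $z_*$. We start in any frame at $z_*$, so that $f(0)=p(0)=1$.

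\emph{Step 1: monotonicity.} Let $\kappa(s):=(1-s)_+^2$ and
$$V(h):=\int_\Omega\kappa(\psi/h)\,du,\qquad V^*(h):=\int_\X\kappa(\varphi/h)\,dx,\qquad\Theta(h):=h^{-d/2}\big(V(h)+V^*(h)\big).$$
For $x=\nabla\psi(u)$, write $a:=\psi(u)/h$ and $a^*:=\varphi(x)/h$, so that $a+a^*=\ip ux/h$. Integrating the derivative of $r\mapsto r^d\kappa(\psi(ry)/h)$ along each ray of $\Omega$ gives $dV\geq\int_\Omega(a+a^*)|\kappa'(a)|\,du$. Since $hV'=\int_\Omega a|\kappa'(a)|\,du$, we get
$$hV'-\tfrac d2V\leq\tfrac12\int_\Omega(a-a^*)|\kappa'(a)|\,du\leq\tfrac12\int(a-a^*)|\kappa'(a)|\,d\mu+Ch^{\sigma\alpha}V,$$
where the last step uses Lemma~\ref{sections}(c). Add the symmetric inequality for $V^*$. As $|\kappa'|$ is nonincreasing, with slope $-2$ on $[0,1]$, the result is
\begin{equation}\label{monot}
h\Theta'(h)\leq-h^{-d/2}\int_{\{a,a^*\leq1\}}(a-a^*)^2\,d\mu+Ch^{\sigma\alpha}\Theta(h).
\end{equation}
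By Lemma~\ref{sections}(a), $\ell_d(S_h)\ell_d(S_h^*)\leq Ch^d$, so that $\Theta(h)\asymp h^{-d/2}\ell_d(S_h)$ is bounded. Hence $\Theta$ has a finite positive limit at $0$, and the first term on the right of \eqref{monot} is integrable with respect to $dh/h$.

\emph{Step 2: blow-up.} Let $h_j\to0$. Since $\ell_d(S_h)\asymp h^{d/2}$, there are frames at $z_*$, with matrices $L_j$ and $\det L_j=h_j^{d/2}$, in which the sections $\{\psi_j\leq1\}$ are uniformly bounded and contain balls with a fixed radius. By Lemma~\ref{sections}(a), the same holds for $\{\varphi_j\leq1\}$. After a rotation, $H$ is the tangent half-space to $\Omega_j$ at $0$. By convexity $\varphi_j(x)\geq c|x|-1$, and Lemma~\ref{sections}(b) gives $|\nabla\psi_j|\leq C(1+\psi_j)$ on $\{\psi_j\leq c/h_j\}$. The same holds with $\psi_j$ and $\varphi_j$ exchanged. Both potentials are therefore uniformly Lipschitz on bounded sets, on which the densities tend to $1$.

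Along a subsequence, the domains and the potentials converge locally uniformly to $\Omega_\infty$, $\X_\infty$, $\psi_\infty$, and $\varphi_\infty$, and the gradients converge a.e. The map $\nabla\psi_\infty$ pushes the Lebesgue measure of $\Omega_\infty$ forward to that of $\X_\infty$, with a.e.\ inverse $\nabla\varphi_\infty$. Integrate \eqref{monot} over $[th_j,2th_j]$ for arbitrary $t>0$. Fatou's lemma gives
\begin{equation}\label{equal}
\psi_\infty=\varphi_\infty\circ\nabla\psi_\infty\quad\text{a.e.}
\end{equation}
This is Euler's equation $\ip u{\nabla\psi_\infty}=2\psi_\infty$, so both potentials are homogeneous of degree two. Extend them by homogeneity. For all $t>0$,
$$\Theta(0+)=\lim_j\Theta(th_j)=\int_{t^{-1/2}\Omega_\infty}\kappa(\psi_\infty)+\int_{t^{-1/2}\X_\infty}\kappa(\varphi_\infty).$$
Both integrals are nonincreasing in $t$, hence constant. Thus $\Omega_\infty$ and $\X_\infty$ are cones.

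Let $r(h):=\max_{S_h}|u|$, so that $r(h_j)\asymp\|L_j\|$. The sets $\{\psi_j\leq t\}$ converge to $\sqrt t\,\{\psi_\infty\leq1\}$, whence $r(4h_j)/r(h_j)\to2$. The sequence $h_j$ was arbitrary, so $r(h)=h^{1/2+o(1)}$. It follows that $\|L_j\|=h_j^{1/2+o(1)}$ and, in view of the determinant, $\|L_j^{-1}\|=h_j^{-1/2+o(1)}$. Consequently, $\partial\Omega_j$ converges locally to $\partial H$ in $C^{1,\alpha}$, and the local H\"older seminorms of the densities tend to $0$.

\emph{Step 3: the limit.} By \eqref{equal},
$$\int_{\X_\infty}x\,|\kappa'(\varphi_\infty)|\,dx=-\int_H\nabla[\kappa(\psi_\infty)]\,du=e_d\int_{\partial H}\kappa(\psi_\infty).$$
So $e_d$ belongs to the open cone $\X_\infty$, which is thus the epigraph of a convex function $g$ on $\R^n$. Let $N$ be an inner normal to $\X_\infty$ at $0$, with $N_d=1$. Again by \eqref{equal},
$$-\int_Hu_d\,\partial_N[\kappa(\psi_\infty)]\,du=-\int_{\X_\infty}\ip Nx\,\partial_d[\kappa(\varphi_\infty)]\,dx.$$
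We integrate by parts on both sides and cancel $\int_H\kappa(\psi_\infty)=\int_{\X_\infty}\kappa(\varphi_\infty)$. What remains is
$$\int_{\R^n}\big[\ip Nx\,\kappa(\varphi_\infty(x))\big]_{x=(y,g(y))}\,dy=0.$$
The integrand is nonnegative, so $\X_\infty=\{\ip Nx>0\}$. After a shear preserving $H$, we have $\X_\infty=H$. Then $\psi_\infty(u',|u_d|)$ is convex on $\R^d$, and its gradient preserves the Lebesgue measure. It is an entire Alexandrov solution of $\det D^2v=1$, hence a quadratic polynomial by the J\"orgens-Calabi-Pogorelov theorem \cite[Chapter~4]{Fi}. After another linear change preserving $H$, $\psi_\infty=|u|^2/2$.

Finally, fix a large $j$ and consider, in the $j$th frame, a boundary pair close enough to the origin. The inner unit normal $\nu$ to $\Omega_j$ and any inner unit normal $N$ to $\X_j$ at this pair are close to $e_d$. Choose a matrix close to $\Id$ that maps $\partial H$ to $\nu^\perp$ and $e_d$ to $N$. The frame it defines at that pair has $\Omega,\X\subseteq H$. By the convergences established above, it is flat with $\tau\leq\tau_*$.
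\end{proof}

We now compare consecutive scales. Fix a radial $\chi\in C_c^\infty(B_{1/2})$ which is nonnegative, positive on $B_{1/3}$, and satisfies $\int_H\chi=1$. For $\theta\in(0,1)$, let $\chi_\theta:=\theta^{-d}\chi(\cdot/\theta)$, and let $G\in C_c^\infty(B_{1/2})$ be the radial solution of $-\Delta G=\chi_\theta-\chi$. Its radial derivative is given by
\begin{equation}\label{green}
-G'(r)=\frac1{a_dr^{d-1}}\int_{B_{r/\theta}\setminus B_r}\chi,
\end{equation}
so that $G\geq0$ everywhere and $G>0$ on $B_{1/3}$. In a flat frame, let $b$ attain the minimum defining $\eps$, and put
$$w(u):=\psi(u)-|u|^2/2-\ip{b-\delta e_d}u.$$
Define symmetric $n\times n$ matrices $M$ and $K$ by
\begin{equation}\label{MK}
\ip{Mv}v:=-\int_\Omega\partial_vw\,\partial_v\chi\,du,\qquad\ip{Kv}v:=\int_{\R^n}\partial_{vv}G(y-b,0)\,g(y)\,dy,\qquad v\in\R^n.
\end{equation}
The matrix $M$ is essentially an average of the tangential Hessian of $w$, and $\|M\|\leq C\eps$. The matrix $K$ is the integral of $G(\cdot-b,0)$ against the measure $D^2g$. By convexity of $g$, it is positive semidefinite.

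\begin{Lemma}\label{step}
There exist $\theta\in(0,1/40]$ and $\tau_*>0$ with the following property. For every flat frame with $\tau\leq\tau_*$, there is a symmetric $n\times n$ matrix $R$ such that the further change of frame with matrix $\theta\diag(R^{-1},\det R)$ gives a flat frame. Marking the new quantities with $+$, and setting $\rho:=\|M\|+\delta+\tau^2$, we have
\begin{gather}
R=\Id-\tfrac12K+O(\rho),\qquad c\gamma_+\leq\tr K\leq C\gamma,\qquad|Kv|\leq C\|\partial_vg\|_{L^\infty(B_1')},\label{stepA}\\
\delta_+=\delta/4,\qquad\|M_+\|\leq C(\delta+\tau^2),\qquad\eps_+\leq\eps/4+C(\gamma+\delta+\|M\|),\label{stepB}\\
\gamma_+\leq\|R\|(\det R)\,\gamma.\label{stepC}
\end{gather}
All constants depend only on $d$ and $\alpha$.
\end{Lemma}

\begin{proof}
The map $T(u):=u+\nabla w(u)$ pushes $\mu$ forward to a translate $\tilde{\rm P}$ of $\rm P$ which is concentrated on $\{x_d>\delta\}$. Also, $\|\nabla w\|_{L^2(D)}\leq\eps+C\delta$.

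\emph{Step 1: displacements are small.} Fix $r<1$, let $x=T(u)$, and assume that $u$ or $x$ lies in $B_r$. Put $s:=\min\{|x-u|,1-r\}$. Let $y_0\in[u,x]$ be at distance $s/2$ from an endpoint lying in $B_r$. If $y\in\Omega$ and $|y-y_0|<s/8$, then $y\in D$, and monotonicity gives
$$\ip{T(y)-y}{y-u}\geq\ip{x-y}{y-u}\geq\tfrac12|x-y|\,|y-u|.$$
Hence $|\nabla w(y)|\geq s/8$. If $s\geq16\delta$, these points $y$ fill a volume at least $cs^d$, because $y_0\in\bar H$. Therefore $s\leq C\tau^{2/(d+2)}$. In other words, as $\tau\to0$,
\begin{equation}\label{small}
|T(u)-u|\to0\quad\text{uniformly over all $u$ such that $u\in B_r$ or $T(u)\in B_r$.}
\end{equation}
The argument applies to boundary pairs too. Taking $u=0$ shows that $b\to0$.

\emph{Step 2: the linearized equation.} In $B_1$, the density of $\tilde{\rm P}-\mu$ vanishes outside $D$. It differs from minus the indicator of $\{\delta<x_d<\delta+g(x'+b)\}$ by $O(1)$ on $\{x_d\leq\delta\}$ and by $O(\delta)$ elsewhere. For fixed $\zeta\in C_c^\infty(B_1)$, apply Taylor's formula to the left side of
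\begin{equation}\label{transport}
\int(\zeta\circ T-\zeta)\,d\mu=\int\zeta\,d(\tilde{\rm P}-\mu).
\end{equation}
By \eqref{small}, only points of $D$ contribute when $\tau$ is small, and we obtain
\begin{equation}\label{linear}
\int_D\ip{\nabla\zeta}{\nabla w}\,du=-\int_{\R^n}\zeta(y-b,0)\,g(y)\,dy+O(\delta+\tau^2).
\end{equation}

\emph{Step 3: decay.} We claim that, for small fixed $\theta$ and small enough $\tau$,
\begin{equation}\label{decay}
\theta^{-1-d/2}\|\nabla w\|_{L^2(D\cap B_{2\theta})}\leq\eps/16+C(\gamma+\delta+\|M\|).
\end{equation}
If not, there is a sequence of flat frames along which $\eps\to0$, $\gamma+\delta+\|M\|=o(\eps)$, and the left side exceeds $\eps/16$. The sets $D$ are convex and contain a fixed ball, so they have uniform Poincar\'e and extension constants. After subtracting constants, a subsequence of $w/\eps$ converges, weakly in $H^1$ and strongly in $L^2$, to some $\bar w$ with $\|\nabla\bar w\|_{L^2(H\cap B_1)}\leq1$. By \eqref{linear}, the even extension of $\bar w$ across $\partial H$ is harmonic in $B_1$. By the mean value property, the choice of $b$ and the relation $M=o(\eps)$ imply that the first and second tangential derivatives of $\bar w$ vanish at $0$. The other derivatives of order one and two vanish there because $\bar w$ is even and harmonic. Adjusting the constants, we have $|\bar w(u)|\leq C(d)|u|^3$ in $B_{1/2}$.

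Let $\xi$ be a cutoff function equal to $1$ on $B_{3\theta}$, supported in $B_{4\theta}$, with $|\nabla\xi|\leq2/\theta$. Use \eqref{transport} with $\zeta=\xi^2w$. Integration along vertical lines bounds its right side by $C(\gamma+\delta)\|\zeta\|_{W^{1,1}(D)}=o(\eps^2)$. For the left side, note that $T(u)\in\Omega$ whenever $T(u)\in B_1$. The convexity of $w+|u|^2/2$ then gives $w\circ T-w\geq|\nabla w|^2/2$. Therefore
\begin{align*}
\zeta\circ T-\zeta&=(\xi\circ T)^2(w\circ T-w)+w\big((\xi\circ T)^2-\xi^2\big)\\
&\geq\tfrac14(\xi\circ T)^2|\nabla w|^2-16\theta^{-2}\big(w^2+|w|\,|\nabla w|^2\big)\mathbf 1_{B_{5\theta}}.
\end{align*}
By \eqref{small}, $w\to0$ uniformly in $D\cap B_{1/2}$, and eventually $\xi\circ T=1$ on $D\cap B_{2\theta}$. We conclude that
$$\limsup\eps^{-2}\int_{D\cap B_{2\theta}}|\nabla w|^2\leq64\,\theta^{-2}\int_{B_{5\theta}}\bar w^2\leq C(d)\,\theta^{d+4}.$$
This is a contradiction if $\theta$ is small. We fix such a $\theta\leq1/40$, with $32\theta^\alpha\leq1$ as well.

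\emph{Step 4: change of the tangential Hessian.} Define $M_\theta$ as $M$, with $\chi_\theta$ in place of $\chi$. Since $\nabla w$ is bounded in $D\cap B_{1/2}$, replacing $\Omega$ with $H_\delta:=\{u_d>\delta\}$ in the integrals costs $O(\delta)$. Integration by parts gives
$$\ip{(M_\theta-M)v}v=\int_{H_\delta}\partial_vw\,\partial_v\Delta G+O(\delta)=\int_{H_\delta}\ip{\nabla w}{\nabla\partial_{vv}G}+O(\delta)$$
for unit $v\in\R^n$. The boundary term is $O(\delta)$ because $\partial_dG=0$ on $\partial H$. By \eqref{linear} with $\zeta=\partial_{vv}G$,
\begin{equation}\label{drift}
M_\theta=M-K+O(\delta+\tau^2).
\end{equation}
The upper bounds on $K$ in \eqref{stepA} follow from \eqref{MK}, the second one after an integration by parts. Since $g$ is convex and $g\geq g(0)=0$, we also have
\begin{equation}\label{trace}
\tr K\geq c\,\Delta g(\bar B_{1/5}')\geq c\int_{\partial B_{1/5}'}g\geq c\sup_{B_{1/10}'}g.
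\end{equation}
Here the second inequality comes from the divergence theorem, and the third from subharmonicity.

\emph{Step 5: the new frame.} Set $R:=(\Id+M_\theta)^{1/2}$ and $\Sigma:=\diag(R^{-1},\det R)$. The expansion of $R$ follows from \eqref{drift}. The new frame is flat with $\delta_+=\delta/4$, by the choice of $\theta$, and with $g_+(y)=\theta^{-1}(\det R)\,g(\theta Ry)$. Convexity gives \eqref{stepC}, and \eqref{trace} gives $c\gamma_+\leq\tr K$. Moreover,
$$\nabla\psi_+(u)-u=(\Sigma^2-\Id)u+\theta^{-1}\Sigma\nabla w(\theta\Sigma u)+\theta^{-1}\Sigma(b-\delta e_d).$$
The bound on $\eps_+$ now follows from \eqref{decay} and \eqref{drift}. In $M_+$, the first term on the right contributes $-M_\theta+O(\delta+\tau^2)$, and the second contributes $M_\theta+O(\tau^2)$ after a change of variables. Constant vectors contribute $O(\delta)$. This proves \eqref{stepB}.
\end{proof}

\subsection{Main result}

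Start from a flat frame, with boundary function $g$, and apply Lemma~\ref{step} repeatedly. Quantities in the $k$th frame carry the index $k$. Put
$$A_k:=R_0R_1\cdots R_{k-1},\qquad\Pi_k:=1/\det A_k,\qquad s_k:=\|A_k^{-1}\|,\qquad\Lambda_k:=\diag(A_k,\Pi_k).$$
The coordinates $(u,x)$ of the initial frame and $(u^{(k)},x^{(k)})$ of the $k$th frame are related by
\begin{equation}\label{coords}
u=\theta^k\Lambda_k^{-T}u^{(k)},\qquad x=\theta^k\Lambda_kx^{(k)},\qquad\text{so that}\qquad g_k(y)=\frac{g(\theta^kA_ky)}{\theta^k\Pi_k}.
\end{equation}
Let $\beta(r)$ be the Lipschitz constant of $g$ on $B_r'$, and put $J_k:=1+\sum_{j=0}^{k-1}\beta(\theta^j)$. The next lemma is the heart of the paper. Its part (ii) is what rules out convex sets that behave worse than cones.

\begin{Lemma}\label{iteration}
If $\tau_0$ is small enough, the iteration never stops, and for all $k\geq1$,
\begin{itemize}
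\item[(i)] $\tau_k\leq C/k$, $\rho_k\leq C/k^2$, and $\|A_j^{-1}A_k\|\leq2$ for $0\leq j\leq k$;
\item[(ii)] $\tau_k\Pi_ks_k\leq C$;
\item[(iii)] $s_k^2\leq CJ_k$ and $cJ_k\leq\Pi_k^2\leq C\min\{J_k^2,\,k^{2-2/d}\}$.
\end{itemize}
All constants depend only on $d$ and $\alpha$.
\end{Lemma}

\begin{proof}
(i) For a large constant $C_1$, \eqref{stepB} shows that $\mathcal E_k:=\eps_k+C_1\|M_k\|+C_1^2\delta_k$ satisfies
\begin{equation}\label{error}
\mathcal E_{k+1}\leq\tfrac12\mathcal E_k+C\gamma_k
\end{equation}
as long as $\tau_k$ is small. Since $K_k\geq0$, \eqref{stepA} gives
\begin{equation}\label{Pi}
\|R_k\|\leq1+C\rho_k,\qquad\Pi_{k+1}/\Pi_k=\exp\big(\tfrac12\tr K_k+O(\rho_k)\big).
\end{equation}
Then \eqref{stepC} yields $\gamma_{k+1}\leq\gamma_k(1+C\rho_k-c\gamma_{k+1})$. With the convention $1/0=\infty$, this reads
$$(1+C\rho_k)/\gamma_{k+1}\geq c+1/\gamma_k.$$
Assume that $k$ steps have been performed and that $\sum_{j<k}\rho_j\leq1$. Then $\gamma_j\leq C/(\gamma_0^{-1}+j)$ for $j\leq k$, so that $\sum_{j\leq k}\gamma_j^2\leq C\tau_0$. By \eqref{error}, $\sum_{j\leq k}\tau_j^2\leq C\tau_0$, and by \eqref{stepB}, $\sum_{j\leq k}\rho_j\leq C\tau_0$. For small $\tau_0$, the induction therefore continues forever. The three bounds follow from \eqref{error}, \eqref{stepB}, and \eqref{Pi}. Note that they imply $\Pi_k\geq cs_k\geq c/2$.

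(ii) Put $\eta_k:=\gamma_k\Pi_k$. By \eqref{stepC} and \eqref{Pi}, $\eta_k\leq C\eta_j$ for $j\leq k$. Fix $j$ and $v\in\R^n$, and let $v_i:=A_i^{-1}A_jv$ for $i\geq j$. Then $v_{i+1}=R_i^{-1}v_i$, so \eqref{stepA} gives
\begin{equation}\label{vector}
|v_{i+1}|\leq(1+C\rho_i)|v_i|+C\|\partial_{v_i}g_i\|_{L^\infty(B_1')},\qquad\partial_{v_i}g_i(y)=\frac{\Pi_j}{\Pi_i}(\partial_vg_j)(\theta^{i-j}A_j^{-1}A_iy).
\end{equation}
The matrix $\theta^{i-j}A_j^{-1}A_i$ has norm at most one, and $g_j$ is $\gamma_j$-Lipschitz on $B_1'$. If $\eta_k>0$, we deduce that
\begin{equation}\label{restart}
\|A_k^{-1}A_j\|\leq C+C\sum_{i=j}^{k-1}\frac{\eta_j}{\Pi_i}=C+C\sum_{i=j}^{k-1}\gamma_i\frac{\eta_j}{\eta_i}.
\end{equation}
We use this inequality twice. Let $\sigma_{jk}:=\sum_{i=j}^{k-1}\gamma_i$. The right side of \eqref{restart} is at most $C(1+\sigma_{jk})\eta_j/\eta_k$. The left side is at least $(\Pi_k/\Pi_j)^{1/n}$, which is at least $c\exp(c\sigma_{jk})$ by \eqref{Pi} and \eqref{stepA}. Hence
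$$\eta_k/\eta_j\leq C\exp(-c\sigma_{jk}),\qquad0\leq j\leq k.$$
Inserting this bound into \eqref{restart} with $j=0$, we get
$$\gamma_k\Pi_ks_k=\eta_ks_k\leq C+C\sum_{i<k}\gamma_i\exp(-c\sigma_{ik})\leq C.$$
This is trivially true if $\eta_k=0$. Finally, $\Pi_{k+1}s_{k+1}\leq\frac32\Pi_ks_k$, because $R_k$ is close to $\Id$. By \eqref{error}, $\mathcal E_{k+1}\Pi_{k+1}s_{k+1}\leq\frac34\mathcal E_k\Pi_ks_k+C$, and (ii) follows.

(iii) Since $\Pi_k\leq s_k^n$, part (ii) gives $\gamma_k\Pi_k^{d/n}\leq C$. By \eqref{Pi},
$$\Pi_{k+1}^{d/n}\leq(1+C\rho_k)\Pi_k^{d/n}+C.$$
As $\sum\rho_k\leq1$, we obtain $\Pi_k^{d/n}\leq Ck$, that is, $\Pi_k^2\leq Ck^{2-2/d}$.

For the other bounds, observe that $\sup_{B_r'}g\leq r\beta(r)\leq\sup_{B_{2r}'}g$. Since $\|A_k\|\leq2$ and $s_k\leq\theta^{-k}$, \eqref{coords} shows that
$$\beta(\theta^{2k})/s_k\leq\eta_k\leq4\beta(\theta^{k-1}),\qquad k\geq1.$$
Combining this with \eqref{Pi}, with \eqref{vector} for $j=0$, and with $\Pi_k\geq cs_k$, we find
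\begin{align*}
s_{k+1}^2&\leq(1+C\rho_k)s_k^2+C\beta(\theta^{k-1}),\\
\Pi_{k+1}&\leq(1+C\rho_k)\Pi_k+C\beta(\theta^{k-1}),\\
\Pi_{k+1}^2&\geq(1-C\rho_k)\Pi_k^2+c\beta(\theta^{2k+2}).
\end{align*}
It remains to sum these inequalities, using the monotonicity of $\beta$ for the last one.
\end{proof}

At corners, the recursion can be solved asymptotically. Call $x\in\partial\X$ a \emph{vertex} if the outer normal cone $N(x)$ has dimension $d$. For $2\leq m<d$, call $x$ a \emph{corner of order $m$} if $N(x)$ has dimension $m$ and $\X-x$ coincides with a cone near $0$. Vertices are the corners of order $d$, with no further condition. For a polytope, the corners of order $m$ are the relative interior points of the faces of codimension $m$.

For a convex body $Z\subseteq\R^n$ with support function $h_Z$, put
$$W(Z):=\min_{\det A=1}\int_{\mathbb S_{n-1}}h_Z(Ay)\,dy.$$
Up to normalization, this is the smallest mean width of a volume-preserving linear image of $Z$. It is translation invariant. For $n=1$ it is the length of $Z$.

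\begin{Lemma}\label{corner}
Assume, in Lemma~\ref{iteration}, that the base point is a corner of order $m$. Then $\Pi_k\asymp k^{1-1/m}$. Moreover, $m-1$ singular values of $A_k$ are of order $k^{-1/m}$, and the others are of order one. If $m=d$, then, with $Z:=\partial g(0)$,
\begin{equation}\label{exact}
\Pi_k^{d/n}\sim\frac{d\,W(Z)}{n\,a_d}\,k\log\frac1\theta.
\end{equation}
\end{Lemma}

\begin{proof}
Constants may now depend on $g$. The set $Z=\partial g(0)$ contains $0$ and spans a subspace $E$ of dimension $m-1$. If $v\perp E$, then $\partial_vg=0$ near $0$, and \eqref{vector} gives $|A_k^{-1}v|\leq C|v|$. The $d-m$ largest singular values of $A_k$ are thus of order one. On the other hand, $g\geq h_Z$, so Lemma~\ref{iteration}(ii) yields
$$c\,\|A_k^T|_E\|\leq2\max_{y\in Z}|A_k^Ty|\leq\eta_k\leq C/s_k.$$
By the min-max principle, the $m-1$ smallest singular values are all of order $\eta_k\asymp1/s_k$. Hence $\Pi_k\asymp s_k^{m-1}$ and $\tr K_k\asymp\gamma_k\asymp\Pi_k^{-m/(m-1)}$. By \eqref{Pi}, each step multiplies $\Pi_k^{m/(m-1)}$ by $1+O(\rho_k)$ and adds a term of order one. So $\Pi_k^{m/(m-1)}\asymp k$, which proves the first two assertions.

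Now let $m=d$. The matrices $\hat A_k:=\Pi_k^{1/n}A_k$ have determinant one and are bounded. Write $h_A(y):=h_Z(Ay)$ and
$$\Phi(A):=(\det A)^{-1/n}\int_{\mathbb S_{n-1}}h_A,\qquad\mathcal M(A):=\int_{\mathbb S_{n-1}}y\otimes\nabla h_A(y)\,dy\Big/\int_{\mathbb S_{n-1}}h_A.$$
Both are invariant under positive scalings of $A$, and $\tr\mathcal M=1$. By dominated convergence, $\mathcal M$ is continuous and $\Phi$ is of class $C^1$. Since $g(y)=h_Z(y)+o(|y|)$, we have $g_k=\Pi_k^{-d/n}(h_{\hat A_k}+o(1))$ uniformly on $B_2'$. Also $b_k\to0$, and \eqref{green} gives $-\int_0^\infty G'(r)r^{n-1}dr=2\log(1/\theta)/a_d$. Integrating by parts once in \eqref{MK} and using polar coordinates, we get
\begin{equation}\label{Kk}
K_k=\frac{2\log(1/\theta)}{a_d}\,\Pi_k^{-d/n}\,\Phi(A_k)\big(\mathcal M(A_k)+o(1)\big).
\end{equation}
The same computation, applied to $h_A$, shows that $\mathcal M(A)$ is symmetric. The derivative of $X\mapsto\log\Phi(A(\Id+X))$ at $0$ is $X\mapsto\tr\big((\mathcal M(A)-\Id/n)X\big)$. Since $A_{k+1}=A_k(\Id-K_k/2+O(\rho_k))$, it follows that
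\begin{equation}\label{descent}
\log\frac{\Phi(A_{k+1})}{\Phi(A_k)}=-\frac{\tr K_k}2\Big(\tr\big[(\mathcal M(A_k)-\Id/n)^2\big]+o(1)\Big)+O(\rho_k).
\end{equation}

As in \cite{GM}, the equality $\mathcal M(A)=\Id/n$ implies $\Phi(A)=W(Z)$. Indeed, if $X$ is positive definite with determinant one, convexity gives
$$\int h_A(Xy)\,dy\geq\int\ip{\nabla h_A(y)}{Xy}\,dy=\frac{\tr X}n\int h_A\geq\int h_A,$$
and multiplying $AX$ on the right by a rotation does not change $\Phi$. By compactness, for every $\epsilon>0$, the right side of \eqref{descent} is at most $-c_\epsilon/k$ whenever $k$ is large and $\Phi(A_k)\geq W(Z)+\epsilon$. In all cases it is $O(1/k)$. Since $\sum1/k=\infty$, we conclude that $\Phi(A_k)\to W(Z)$. By \eqref{Pi}, \eqref{Kk}, and $k\rho_k\to0$, the increments of $\Pi_k^{d/n}$ converge to $dW(Z)\log(1/\theta)/(na_d)$. This is \eqref{exact}.
\end{proof}

To state the main result, let $\omega(x,r)$ be the diameter of the set of all outer unit normals to $\X$ at boundary points within distance $r$ of $x\in\partial\X$. Put
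$$J(x,t):=1+\int_t^1\omega(x,r)\frac{dr}r\ \leq\ 1+2|\log t|,\qquad0<t<1.$$

\begin{Theorem}\label{main}
Let Assumption H hold, in setting (I) or (II). For $x\in\partial\X$, let $u:=\nabla\varphi(x)$, let $\nu$ be the inner unit normal to $\Omega$ at $u$, and put $\Hs(x,t):=D^2\psi(u+t\nu)$. In setting (I), $\Hs(x,t)$ is the Jacobian matrix of $\Q$ at $(1-t)\F(x)$.
\begin{itemize}
\item[(i)] For small $t$, uniformly over $x$ in compact subsets of $\partial\X$,
$$\|\Hs^{-1}\|\leq CJ(x,t),\qquad cJ(x,t)\leq\|\Hs\|\leq C\min\big\{J(x,t)^2,\ |\log t|^{2-2/d}\big\}.$$
\item[(ii)] With the same uniformity, $|\Hs v|\leq C|v|$ for all $v\perp\nu$, and $|\Hs^{-1}\nu|\leq C\ip{\Hs^{-1}\nu}\nu$.
\item[(iii)] If $x$ is a corner of order $m$, then, as $t\to0$, one eigenvalue of $\Hs(x,t)$ is of exact order $|\log t|^{2-2/m}$, $m-1$ eigenvalues are of exact order $|\log t|^{-2/m}$, and the other $d-m$ are of order one.
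\item[(iv)] If $x$ is a vertex, then $Z(x):=\{y\perp\nu:\ y-\nu\in N(x)\}$ is a convex body in $\nu^\perp$, and
$$\lim_{t\to0}\frac{\Hs(x,t)}{|\log t|^{2-2/d}}=\Big(\frac{f(u)}{p(x)}\Big)^{1/d}\Big(\frac{d\,W(Z(x))}{(d-1)\,a_d}\Big)^{2-2/d}\,\nu\otimes\nu.$$
\end{itemize}
\end{Theorem}

\begin{proof}
Use orthonormal coordinates in which $\nu=e_d$. Take the flat frame at $(u,x)$ given by Lemma~\ref{blowup}, with $\tau$ small enough for Lemma~\ref{iteration}. Its matrix preserves $H$, so that
$$L=\begin{pmatrix}L'&q\\0&l\end{pmatrix},\qquad l>0.$$
In the $k$th frame, the point $u+t\nu$ has coordinates $y_k:=t\theta^{-k}\Lambda_k^TL^{-1}e_d$. Since $\|A_k\|\leq2$ and $\Pi_k\geq c$, the last coordinate of $y_k$ is comparable to $|y_k|$. Let $k$ be the last index such that $|y_k|\leq1/2$. Then $|y_k|\geq\theta/4$, so $t\asymp\theta^k/\Pi_k$ and
\begin{equation}\label{tk}
|\log t|=k\log(1/\theta)+O(\log k).
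\end{equation}

For small $t$, $\tau_k$ is small, and a ball with fixed radius centered at $y_k$ lies in $\Omega_k\cap B_{3/4}$. On this ball, $\psi_k$ solves $\det D^2\psi_k=f_k/p_k(\nabla\psi_k)$ in the Alexandrov sense. By \eqref{small}, it is uniformly close to $|\cdot|^2/2$. Proposition~\ref{known}(iii) bounds it in $C^{2,\alpha'}$ on a smaller ball. There,
$$\tr\Big[\Big(\int_0^1\mathrm{cof}(\Id+sD^2w_k)\,ds\Big)D^2w_k\Big]=\frac{f_k}{p_k(\nabla\psi_k)}-1$$
is a uniformly elliptic linear equation for $w_k$ with H\"older coefficients, whose right side is $O(\delta_k)$ in $C^\alpha$. The Schauder and Poincar\'e inequalities give $\|D^2w_k(y_k)\|\leq C(\eps_k+\delta_k)$. By \eqref{frame} and \eqref{coords},
\begin{equation}\label{hessian}
\Hs(x,t)=\lambda L^{-T}\Lambda_k\big(\Id+O(\tau_k)\big)\Lambda_k^TL^{-1}.
\end{equation}

The eigenvalues of $\Hs$ are thus comparable to those of $\Lambda_k\Lambda_k^T$. Together with Lemma~\ref{corner} and \eqref{tk}, this proves (iii). It also gives $\|\Hs\|\asymp\Pi_k^2$ and $\|\Hs^{-1}\|\asymp s_k^2$. Since $0\in\partial g(0)$ and $L$ and $L^{-1}$ are bounded, $c\,\omega(x,cr)\leq\beta(r)\leq C\omega(x,Cr)$ for $r\leq1$. Hence $J_k\asymp J(x,\theta^k)$. The monotonicity of $\omega$ gives $J(x,t^2)\leq2J(x,t)$, so $J_k\asymp J(x,t)$ by \eqref{tk}. Part (i) now follows from Lemma~\ref{iteration}(iii).

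If $v\perp\nu$ is a unit vector, then $\Lambda_k^TL^{-1}v$ is bounded and lies in $\partial H$. So \eqref{hessian} gives $|\Hs v|\leq C(1+\tau_k\Pi_k)$. Since $L^T\nu=le_d$, it also gives
$$|\Hs^{-1}\nu|\leq C\Pi_k^{-2}(1+\tau_k\Pi_ks_k),\qquad\ip{\Hs^{-1}\nu}\nu\geq c\,\Pi_k^{-2}.$$
Part (ii) follows from Lemma~\ref{iteration}(ii).

At a vertex, $\Pi_k\to\infty$, and \eqref{hessian} becomes $\Hs=\lambda l^{-2}\Pi_k^2(\nu\otimes\nu+o(1))$. The matrix $L$ maps the normal cone in the initial frame onto $N(x)$. Therefore $Z(x)=l^{-1}(L'Z-q)$ with $Z=\partial g(0)$, and $W(Z)=l\,|\det L'|^{-1/n}W(Z(x))$. Finally,
$$\lambda l^{-2}\big(l\,|\det L'|^{-1/n}\big)^{2n/d}=\lambda|\det L|^{-2/d}=\big(f(u)/p(x)\big)^{1/d}.$$
Part (iv) follows from \eqref{exact} and \eqref{tk}.
\end{proof}

The limit in (iv) involves the global solution only through the point $u$. For instance, let $\rm P$ be uniform on the unit square. By symmetry, a vertex $x$ is the image of a diagonal unit vector $u$. Then $f(u)=1/(2\pi)$, and $Z(x)$ has length $2$. Integrating (iv) gives
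$$|x-\Q(ru)|\sim\sqrt{2/\pi^3}\,(1-r)\,|\log(1-r)|\qquad\text{as }r\to1.$$

\section{Some consequences for center-outward distribution functions and quantile regions}

In this section $\X$ is bounded. We draw three consequences of Theorem~\ref{main}. The first gives the global moduli of continuity, the second concerns the shape of quantile regions, and the third their distance to the boundary of the support.

\begin{Corollary}\label{cormoduli}
In setting (I), the inequalities \eqref{moduli} hold. In setting (II), the first one holds for $\nabla\varphi$ on $\bar\X$ and the second one for $\nabla\psi$ on $\bar\Omega$. If $\X$ is a polytope, neither modulus can be replaced with one of smaller order.
\end{Corollary}

\begin{proof}
By Theorem~\ref{main}(i), $\|D^2\psi\|\leq C|\log t|^{2-2/d}$ at a small distance $t$ from $\partial\Omega$. Given two points of $\bar\Omega$ at a small distance $s$, move each of them a fraction $s$ of the way to a fixed interior point, and join the new points by a segment. Integration along this path gives the bound for $\nabla\psi$. In particular, a point at distance $t$ from $\partial\Omega$ has its image within distance $C\sqrt t$ of $\partial\X$. Hence $\|D^2\varphi(x)\|\leq C|\log\dist(x,\partial\X)|$ near $\partial\X$. The same path argument gives the bound for $\nabla\varphi$ in setting (II).

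In setting (I), let $x_1,x_2\in\R^d$, $u_i\in\partial\varphi(x_i)$, and $s:=|u_1-u_2|>0$. The middle half of $[u_1,u_2]$ is at distance at least $cs^2$ from the sphere. On it, $D^2\psi\geq c\,\Id/\log(e+1/s)$ a.e., by Theorem~\ref{main}(i) and \eqref{median}. Therefore
$$s\,|x_1-x_2|\geq\ip{x_1-x_2}{u_1-u_2}\geq cs^2/\log(e+1/s).$$
This shows that $\varphi$ is differentiable everywhere and proves the first inequality in \eqref{moduli}.

Let $\X$ be a polytope. Integrating Theorem~\ref{main}(iv) along the normal shows that the second modulus is attained. For the first, take a corner of order $2$, where $s_k^2\asymp k$. Let $y$, with $|y|=1/2$, be a right singular vector of $A_k$ for its smallest singular value. By \eqref{small}, the boundary point $x^{(k)}=(y,g_k(y))$ is paired with $u^{(k)}=(y,0)+o(1)$. In the initial frame, \eqref{coords} and the Lipschitz continuity of $g$ give $|x|\asymp\theta^k/s_k$ and $|u|\geq c\theta^ks_k$. Thus $|u|\geq c|x|\log(1/|x|)$.
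\end{proof}

We return to setting (I). The next result widens the rays of \cite{BGH} into cones with a fixed opening. Quantile regions are therefore lighthouse convex in the sense of \cite{CCF}, uniformly in their order.

\begin{Proposition}\label{lighthouse}
There exists $\varrho>0$ such that, for every $r\in(0,1)$ and $x\in\mathcal C(r)$, the infinite open cone with vertex $x$, axis $\F(x)$, and half-angle $\varrho$ does not meet $\mathbb C(r)$.
\end{Proposition}

\begin{proof}
At a point of $\X$ where $u=\F\neq0$, the gradient of $|\F|$ is $D^2\psi(u)^{-1}u/|u|$. By Theorem~\ref{main}(ii) and \eqref{median}, there is a $\varrho>0$ such that this gradient always makes an angle at most $\pi/2-2\varrho$ with $u$. Let $v$ be a unit vector at an angle less than $\varrho$ from $\F(x)$. By monotonicity, $\ip{\F(x+sv)}v\geq r\cos\varrho$ for all $s\geq0$. Hence, whenever $|\F(x+sv)|=r$, the angle between $v$ and $\F(x+sv)$ is at most $\varrho$, and $s\mapsto|\F(x+sv)|$ has a positive derivative. This continuous function starts at level $r$ and can only cross that level upwards. So it exceeds $r$ for all $s>0$.
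\end{proof}

Our last result quantifies the convergence of quantile regions established in \cite{BGH}. It also identifies the supports for which the univariate rate $1-r$ remains valid. We write $\mathrm d_H$ for the Hausdorff distance.

\begin{Proposition}\label{hausdorff}
\begin{itemize}
\item[(i)] As $r\to1$, both $\mathrm d_H(\mathbb C(r),\bar\X)$ and $\mathrm d_H(\mathcal C(r),\partial\X)$ are
$$O\big((1-r)\,|\log(1-r)|^{2-2/d}\big).$$
They are of exactly this order whenever $\X$ has a vertex.
\item[(ii)] The following are equivalent:
\begin{itemize}
\item[(a)] $\sup_{x\in\partial\X}\int_0^1\omega(x,s)\,ds/s<\infty$;
\item[(b)] $\F$ is Lipschitz on $\R^d$;
\item[(c)] $\Q$ is Lipschitz on $\{1/2\leq|u|\leq1\}$;
\item[(d)] $\mathrm d_H(\mathbb C(r),\bar\X)=O(1-r)$.
\end{itemize}
\end{itemize}
\end{Proposition}

\begin{proof}
The upper bounds in (i) follow from \eqref{moduli}. For $x\in\partial\X$ and $u=\F(x)$, write
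$$x-\Q(ru)=\int_0^{1-r}\Hs(x,t)u\,dt.$$
By Theorem~\ref{main}(ii) and the symmetry of $\Hs$, the component of $\Hs u$ orthogonal to $u$ is bounded, and $\ip{\Hs u}u\geq\|\Hs\|-C$. The cone of Proposition~\ref{lighthouse} with vertex $\Q(ru)$ has axis $u$, so that
\begin{equation}\label{lower}
\dist(x,\mathbb C(r))\geq\sin\varrho\int_0^{1-r}\|\Hs(x,t)\|\,dt-C(1-r).
\end{equation}
With Theorem~\ref{main}(iv), this gives the lower bounds in (i).

If (a) holds, then $\Hs^{-1}$ is bounded by Theorem~\ref{main}(i). By \eqref{median}, $D^2\psi\geq c\,\Id$ throughout the punctured ball, which gives (b). Since $\det D^2\psi$ is bounded for $|u|\geq1/2$, (b) implies (c). Clearly (c) implies (d). Finally, (d), \eqref{lower}, and the inequality $\|\Hs(x,t)\|\geq cJ(x,1-r)$ for $t\leq1-r$ show that $J$ is bounded. This is (a).
\end{proof}

In setting (II), Theorem~\ref{main}(i) and the relation $\det D^2\psi\asymp1$ show in the same way that condition (a) is necessary and sufficient for the optimal transport, or its inverse, to be Lipschitz up to the boundary.

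\begin{thebibliography}{99}

\bibitem{Ca90} Caffarelli, L.A. (1990). Interior $W^{2,p}$ estimates for solutions of the Monge-Amp\`ere equation. \emph{Ann. of Math.} 131, 135--150.

\bibitem{Ca91} Caffarelli, L.A. (1991). Some regularity properties of solutions of Monge Amp\`ere equation. \emph{Comm. Pure Appl. Math.} 44, 965--969.

\bibitem{Ca92a} Caffarelli, L.A. (1992). The regularity of mappings with a convex potential. \emph{J. Amer. Math. Soc.} 5, 99--104.

\bibitem{Ca92b} Caffarelli, L.A. (1992). Boundary regularity of maps with convex potentials. \emph{Comm. Pure Appl. Math.} 45, 1141--1151.

\bibitem{Ca96} Caffarelli, L.A. (1996). Boundary regularity of maps with convex potentials II. \emph{Ann. of Math.} 144, 453--496.

\bibitem{CLW} Chen, S., Liu, J., and Wang, X.-J. (2021). Global regularity for the Monge-Amp\`ere equation with natural boundary condition. \emph{Ann. of Math.} 194, 745--793.

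\bibitem{CGHH} Chernozhukov, V., Galichon, A., Hallin, M., and Henry, M. (2017). Monge-Kantorovich depth, quantiles, ranks and signs. \emph{Ann. Statist.} 45, 223--256.

\bibitem{CCF} Cholaquidis, A., Cuevas, A., and Fraiman, R. (2014). On Poincar\'e cone property. \emph{Ann. Statist.} 42, 255--284.

\bibitem{CFT} Collins, T.C., Firester, B., and Tong, F. (2026). Optimal regularity of optimal transport and degenerations of convex cones. arXiv:2609.37847.

\bibitem{CT} Collins, T.C. and Tong, F. (2025). Boundary regularity of optimal transport maps on convex domains. arXiv:2507.05395.

\bibitem{CF} Cordero-Erausquin, D. and Figalli, A. (2019). Regularity of monotone transport maps between unbounded domains. \emph{Discrete Contin. Dyn. Syst.} 39, 7101--7112.

\bibitem{BGH} del Barrio, E., Gonz\'alez-Sanz, A., and Hallin, M. (2020). A note on the regularity of optimal-transport-based center-outward distribution and quantile functions. \emph{J. Multivariate Anal.} 180, 104671. arXiv:1912.10719.

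\bibitem{Fi} Figalli, A. (2017). \emph{The Monge-Amp\`ere Equation and Its Applications.} European Mathematical Society, Z\"urich.

\bibitem{Fi18} Figalli, A. (2018). On the continuity of center-outward distribution and quantile functions. \emph{Nonlinear Anal.} 177, 413--421.

\bibitem{GM} Giannopoulos, A.A. and Milman, V.D. (2000). Extremal problems and isotropic positions of convex bodies. \emph{Israel J. Math.} 117, 29--60.

\bibitem{GO} Goldman, M. and Otto, F. (2020). A variational proof of partial regularity for optimal transportation maps. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 53, 1209--1233.

\bibitem{HBCM} Hallin, M., del Barrio, E., Cuesta-Albertos, J., and Matr\'an, C. (2021). Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. \emph{Ann. Statist.} 49, 1139--1165.

\bibitem{Mc} McCann, R.J. (1995). Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Math. J.} 80, 309--323.

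\bibitem{MO} Miura, T. and Otto, F. (2021). Sharp boundary $\varepsilon$-regularity of optimal transport maps. \emph{Adv. Math.} 381, 107603.

\bibitem{SY} Savin, O. and Yu, H. (2020). Regularity of optimal transport between planar convex domains. \emph{Duke Math. J.} 169, 1305--1327.

\bibitem{Ur} Urbas, J. (1997). On the second boundary value problem for equations of Monge-Amp\`ere type. \emph{J. Reine Angew. Math.} 487, 115--124.

\bibitem{WL} Wang, Q. and Li, W. (2027). A singular Monge-Amp\`ere equation and the center-outward median. arXiv:2612.45031.

\end{thebibliography}

\end{document}
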